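# Inhibitory neuron with a long feedback delay: how many interspike intervals reveal the state of the line?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interspike intervals (ISIs) of a neuron that inhibits itself through a one-impulse delay line are known to form no Markov chain of finite order. The cause is the unrecorded position of the impulse in the line. We ask how many ISIs are needed to recover that position, and answer in the limit of long delay. We assume that firing and inhibition both reset the neuron, and that its ISI density without feedback obeys certain explicit bounds. These hold for Poisson-driven binding and leaky integrate-and-fire neurons with threshold at least 2.

Let $\Delta$ be the delay in units of the mean ISI without feedback. Recovery with high probability becomes possible abruptly, at $\Delta\ln\Delta/D$ intervals, where $D$ is an explicit divergence. At the same length, and with the same Gaussian profile, the record becomes distinguishable from the feedback-free renewal stream, and Markov approximations pass from capturing none of the predictive information to capturing all of it. Recovery with certainty takes much longer. If the ISI without feedback has coefficient of variation $\sigma\ne1$, it takes asymptotically $2\Delta^2/|1-\sigma^2|$ intervals, with Gaussian fluctuations. If $\sigma=1$, it takes a number of order $\Delta^3$.

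## 1. Introduction

A record of neuronal activity is a list of firing moments. Impulses still travelling along axons are missing from the list, although they shape later firing. Kravchuk and Vidybida [1] studied the consequences for a binding neuron with threshold 2 and delayed inhibitory feedback. They proved that its ISIs do not form a Markov chain of any finite order. Vidybida extended this to a class of inhibitory neurons [2] and proved an excitatory analogue [3]. The distribution of a single ISI was found in [4, 5, 6].

The proofs in [1, 2] locate a jump of a conditional density on the set where all the conditioning ISIs fit within one delay. They do not show how strong the dependence on the past is, or at which lags it lies. A quantitative comparison with Markov and renewal processes is named in [2] as a task for the future.

The line in these papers carries only one impulse and ignores spikes fired while it is busy. To know which spike is in the line now, one must know which spike entered it before, and so on into the past. This suggests a question: *how long must the neuron be watched before the state of its line is known?* An ISI longer than the delay settles the matter, but such ISIs are exponentially rare when the delay is long.

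We give two answers, in the limit $\Delta\to\infty$ and under conditions (C1), (C2) below. Recovery with high probability has a sharp threshold of order $\Delta\ln\Delta$, which is also the effective Markov order of the stream (Theorem 1). Recovery with certainty takes order $\Delta^2$ intervals, or order $\Delta^3$ when the feedback-free ISI has coefficient of variation 1. This random number is the exact length of the stream's memory (Theorem 2).

Several ideas used here come from elsewhere. Synchronization of an observer to a finite-state source is studied in [7]. Memory of variable length goes back to Rissanen [8], and the comparison of backward with forward coalescence is that of Propp and Wilson [9]. Exponential bounds for Markov approximations of a different spiking model, at fixed parameters, appear in [10]. Logarithmic thresholds for finding an unknown phase [11] and Gaussian transition windows [12] are familiar in coding theory. We use convexity of a divergence and a truncated second moment as in work on all-or-nothing transitions [13]. In those coding and detection problems the competing hypotheses are fixed in advance. Here their trajectories are generated by the observed spikes and merge with one another. An exact identity, Lemma 2, handles this dependence.

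## 2. The object under consideration

### 2.1. Neuron without feedback

The neuron is driven by a Poisson stream and returns to rest after each firing. Without feedback its ISIs are independent, with density $p$ and tail $S(t)=\int_t^\infty p$. We choose the unit of time so that their mean is 1. Their standard deviation $\sigma$ is then the coefficient of variation.

We assume that for some $C_0\ge1$ and all $t>0$, $a\ge0$,

$$C_0^{-1}(t\wedge1)^{C_0}e^{-C_0t}\le p(t)\le C_0\,(t\wedge1)\,S(t),\tag{C1}$$

$$S(a+t)\le C_0\,e^{-t/C_0}S(a).\tag{C2}$$

Section 5.1 checks these conditions for the standard models. The density $p$ may depend on the delay, provided $C_0$ stays fixed. The letters $c,C$ denote positive constants that do not depend on the delay and may change from line to line.

### 2.2. Feedback line action

A spike enters the line if and only if the line is empty. It arrives at the neuron $\Delta$ units of time later and resets it to rest. Let $s_k\in\,]0;\Delta]$ be the time to live of the impulse in the line at the beginning of the ISI $t_k$. Then

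$$s_{k+1}=\begin{cases}s_k-t_k,&t_k<s_k,\\ \Delta,&t_k\ge s_k.\end{cases}\tag{1}$$

Given the past and $s_k=s$, the ISI $t_k$ has density

$$F(t\mid s)=\begin{cases}p(t),&t<s,\\ S(s)\,p(t-s),&t\ge s,\end{cases}\tag{2}$$

see [1] and [2, Eq. (14)]. Equations (1) and (2) are all that we use about the neuron. The symbols $P$ and $E$ refer to the stationary regime, with $k\in\mathbb Z$.

## 3. Statement of the problem

An observer knows $p$ and $\Delta$ and sees the record $t_0,\dots,t_{n-1}$. We introduce three quantities.

- $\Gamma_n$ is the supremum of $P(\hat s=s_n)$ over all estimators $\hat s=\hat s(t_0,\dots,t_{n-1})$. It is the best probability of naming the current state of the line exactly.
- $d_n\in[0;1]$ is the total variation distance between the law of the record and the law of $n$ independent ISIs with density $p$.
- $I_n$ is the mutual information between the record and the next ISI $t_n$, and $I_\infty=\lim_n I_n$. Thus $I_\infty-I_n$ is the Kullback–Leibler divergence per ISI between the stream and its best Markov approximation of order $n$.

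By stationarity, all three are nondecreasing in $n$.

**Definition 1.** The *memory length* $\mathcal L$ is the least $n$ for which the conditional law of $t_0$ given $t_{-1},\dots,t_{-n}$ equals its conditional law given all earlier ISIs.

The variable $\mathcal L$ is random, and the theorem of [1] shows that it is unbounded. By Lemma 4 below, it is also the number of most recent ISIs needed to determine $s_0$ with certainty.

Let $A$ and $X$ be independent, with densities $S$ and $p$ respectively. Define the *score*

$$\xi(a,y)=\ln\frac{S(a)\,p(y)}{p(a+y)}$$

and the constants

$$D=E\,\xi(A,X),\qquad V=\operatorname{Var}\xi(A,X),$$

$$v=E(A-X)=\frac{\sigma^2-1}{2},\qquad \omega^2=\operatorname{Var}(A-X).$$

Both $D$ and $V$ are positive and finite (Lemma 1). Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (C1), (C2). Fix $x\in\mathbb R$ and put*

$$b=\sqrt{\frac{V\ln\Delta}{D}},\qquad n(x)=\Big\lfloor\frac{\Delta}{D}\,(\ln\Delta+xb)\Big\rfloor .$$

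*Then, as $\Delta\to\infty$, we have $I_\infty\sim D/\Delta$ and*

$$\Gamma_{n(x)}\to\Phi(x),\qquad d_{n(x)}\to\Phi(x),\qquad \frac{I_{n(x)}}{I_\infty}\to\Phi(x).$$

**Theorem 2.** *Assume (C1), (C2) and let $\Delta\to\infty$.*

*(a) If $\sigma$ stays bounded away from 1, then for every $x\in\mathbb R$*

$$P\left(\mathcal L\le\frac{\Delta^2}{|v|}+x\,\omega\Big(\frac{\Delta}{|v|}\Big)^{3/2}\right)\to\Phi(x).$$

*(b) If $\sigma=1$, then for every $\varepsilon>0$ there is $B$ such that $P(B^{-1}\le\mathcal L/\Delta^3\le B)\ge1-\varepsilon$ for all large $\Delta$.*

## 4. Main calculations

### 4.1. Proof outline

For a *trial value* $r\in\,]0;\Delta]$, let $s_k(r)$ be the result of applying (1) to the observed ISIs, starting from $s_0(r)=r$. The true sequence is $s_k=s_k(s_0)$. Two trial sequences that meet stay together. We say that a trial sequence has an *arrival* in $t_k$ if $t_k\ge s_k(r)$. The score of that arrival is $\xi(s_k(r),\,t_k-s_k(r))$.

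The proof has three steps.

- *Step 1* (Sections 4.2–4.4). We estimate the likelihood of the record, treating separately the trial sequences that have met the true one and those that have not.
- *Step 2* (Sections 4.5, 4.6). We deduce Theorem 1.
- *Step 3* (Section 4.7). We show that a wrong trial sequence moves relative to the true one like a random walk with drift $v$, and deduce Theorem 2.

Throughout, $T_k=t_0+\dots+t_{k-1}$, and $\Delta$ is large.

### 4.2. Cycles and the stationary regime

Let $\Pi$ be the set of firing moments of the neuron without feedback, including a firing at 0, and let $u$ be its renewal density. For $z>0$ put

$$A(z)=z-\max(\Pi\cap[0;z[),\qquad R(z)=\min(\Pi\cap[z;\infty[)-z,$$

and let $N(z)$ be the number of points in $\Pi\cap[0;z[$. Take $X$ independent of $\Pi$.

**Lemma 1.** *The following hold uniformly in $z>0$.*

*(i) $u\le C$, and both $A(z)$ and $R(z)$ exceed $y$ with probability at most $Ce^{-cy}$.*

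*(ii) The laws of $A(z)$ and $R(z)$ are within $Ce^{-cz}$ of the law of $A$ in total variation.*

*(iii) $EN(z)=z+O(1)$, and $P(|N(z)-z|>y)\le Ce^{-cy^2/(z+y)}$.*

*(iv) Each moment of $\xi(A(z),X)$ is bounded. Its mean and variance are $D+O(e^{-cz})$ and $V+O(e^{-cz})$. The numbers $D,V,\sigma$ lie between $c$ and $C$.*

The proof is in Appendix A.

By (2), if the time to live at a firing is $z$, the neuron fires as a copy of $\Pi$ until time $z$, and then at time $z+X$. Let $t_\kappa$ be the ISI containing the first true arrival. After $t_\kappa$ the stream splits into independent *cycles* $j=1,2,\dots$, built from independent copies $(\Pi_j,X_j)$. Measured from its start, cycle $j$ has firings at $\Pi_j\cap[0;\Delta[$ and ends with a firing at $\Delta+X_j$.

Cycle $j$ contains $U_j$ ISIs, where $U_j$ is distributed as $N(\Delta)$. It contains one true arrival, whose score $\xi_j$ is distributed as $\xi(A(\Delta),X)$. The arrival in $t_\kappa$ has number 0 and score $\xi_0$. Given $s_0$, the variables $\kappa+1$ and $\xi_0$ are distributed as $N(s_0)$ and $\xi(A(s_0),X)$.

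The chain $s_k$ regenerates at the value $\Delta$. Its unique stationary law is therefore the normalized occupation measure of a cycle (compare [6]):

$$f(ds)=\frac{\delta(s-\Delta)+u(\Delta-s)}{M}\,ds,\qquad M=EN(\Delta)=\Delta+O(1).\tag{3}$$

In particular, an interval $J\subset\,]0;\Delta]$ of length $|J|>0$ satisfies

$$0<f(J)\le C(1+|J|)/\Delta.\tag{4}$$

By (2) and (C2) we also have

$$P(t_k>y)\le Ce^{-cy}.\tag{5}$$

### 4.3. Likelihood of a pair of trial values

Let $Q$ be the law of independent ISIs with density $p$. Put

$$\ell(t\mid s)=\frac{F(t\mid s)}{p(t)},\qquad \Lambda(r)=\prod_{k<n}\ell(t_k\mid s_k(r)),\qquad Z=\int\Lambda(r)\,f(dr).$$

The joint law of $s_0$ and the record is $\Lambda(r)\,f(dr)\,dQ$. Hence $Z$ is the density of the record with respect to $Q$. Since $\ell(t\mid s)=1$ for $t<s$, the logarithm $\ln\Lambda(r)$ is the sum of the scores of the trial sequence.

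Let $P_{r,r'}$ be the law under which $t_k$, given the earlier ISIs, has density $F(\cdot\mid s_k(r)\wedge s_k(r'))$. It describes the same neuron with *two* feedback lines.

**Lemma 2.** *For every event $H$ determined by the record,*

$$E_Q\big[\Lambda(r)\Lambda(r');\ H,\ s_n(r)\ne s_n(r')\big]=P_{r,r'}\big(H,\ s_n(r)\ne s_n(r')\big).$$

*Proof.* If $t_k\ge s_k(r)\vee s_k(r')$ for some $k<n$, both sequences jump to $\Delta$ and coincide afterwards. So on the event $s_n(r)\ne s_n(r')$, the factor $\ell$ belonging to the larger time to live equals 1 at every step. There

$$\Lambda(r)\Lambda(r')=\prod_{k<n}\ell\big(t_k\mid s_k(r)\wedge s_k(r')\big),$$

which is the density of the record under $P_{r,r'}$ with respect to $Q$. ∎

### 4.4. Likelihood of the record

Take $n=n(x)$ and $m=\lfloor n/\Delta\rfloor$. Put

$$W=\ln\Lambda(s_0),\qquad w=W-\ln\Delta,\qquad \Sigma=\xi_1+\dots+\xi_{m-2}.$$

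If the record contains $\nu$ true arrivals, then $W=\sum_{j<\nu}\xi_j$.

By Lemma 1(iii), outside an event of probability at most $Cme^{-c\Delta^{1/3}}$ we have $\kappa+1\le\Delta+\Delta^{2/3}$ and $|U_j-\Delta|\le\Delta^{2/3}$ for all $j\le m+2$. These inequalities give $m-1\le\nu\le m+2$. On the exceptional event we use $\nu\le n$ and the Cauchy–Schwarz inequality. It follows that

$$E|W-\Sigma|\le C.\tag{6}$$

The sum $\Sigma$ has mean $\ln\Delta+xb+O(1)$ and variance $(1+o(1))b^2$. Lyapunov's central limit theorem and (6) now give

$$\frac wb\Rightarrow x+\mathcal N,\qquad \frac{E\,w^+}{b}\to\psi(x):=E(x+\mathcal N)^+,\tag{7}$$

where $\mathcal N$ is standard normal. The second limit uses that $(\Sigma-\ln\Delta)/b$ has bounded second moment. Note that $\psi'=\Phi$.

Next we split $Z$. Put

$$Z^=(r)=\int\Lambda(r')\,\mathbf 1\{s_n(r')=s_n(r)\}\,f(dr'),\qquad Z^==Z^=(s_0),\qquad Z^{\ne}=Z-Z^=.$$

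**Lemma 3.** *There is a random variable $\rho\ge0$ with $E\rho\le C\ln\ln\Delta$ such that*

$$Z^{\ne}\le e^{\rho},\qquad Z\ge e^{-\rho},\qquad Z^=\le e^{w+\rho},$$

*and $Z^=\ge e^{w-\rho}$ whenever $w>0$.*

*Proof.* Integrating Lemma 2 over $r,r'$ gives $EZ^{\ne}\le1$. Since $Z$ is a density with respect to $Q$, we also have $E[1/Z]\le1$.

To bound $Z^=$ from above, let $\mathcal B=\{r:s_n(r)=s_n\}$. Exchanging the roles of $r$ and $r'$,

$$E\big[Z^=e^{-W}\big]=E_Q\iint\Lambda(r')\,\mathbf 1\{s_n(r')=s_n(r)\}\,f(dr)f(dr')=E f(\mathcal B).$$

Let $t^*=\max_{k<n}t_k$. The scheduled arrival moment $T_k+s_k(r)$ is unchanged by an ISI without an arrival. An ISI with an arrival increases it by an amount in $[\Delta;\Delta+t^*]$. So if the trial sequence has $j$ arrivals, then $j\le T_n/\Delta+1$ and

$$0\le T_n+s_n(r)-r-j\Delta\le jt^*.$$

Modulo $\Delta$, the set $\mathcal B$ therefore lies in an interval of length $(nt^*/\Delta+1)\,t^*$. By (5), $E(t^*)^2\le C\ln^2\Delta$. With (4) this gives

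$$E\big[Z^=e^{-w}\big]\le C\ln^3\Delta.$$

To bound $Z^=$ from below, put

$$J_k=\,]T_k;T_{k+1}]\ \cap\ ]0;\Delta],\qquad Y_k=\int_{J_k}\ell(t_k\mid r-T_k)\,f(dr).$$

Every $r\in J_k$ has its first arrival in $t_k$, so $s_{k+1}(r)=\Delta$. If $w>0$, then $\kappa<n$, since otherwise $W=0$. Keeping only $r'\in J_\kappa$ in the integral for $Z^=$ then gives $Z^=\ge Y_\kappa e^{W-\xi_0}$. Moreover,

$$P(Y_\kappa\le y)=\sum_{k\ge0}E_Q[Y_k;\,Y_k\le y]\le y\sum_{k\ge0}Q(T_k<\Delta)=My.$$

All four inequalities thus hold with

$$\rho=\ln(1+Z^{\ne})+\ln\Big(1+\frac1Z\Big)+\ln(1+Z^=e^{-w})+|\xi_0|+\ln^+\frac1{\Delta Y_\kappa}.$$

By Jensen's inequality the first three terms have mean at most $C\ln\ln\Delta$. The last two have bounded mean. ∎

Put $\beta=\sqrt b$, so that $\ln\ln\Delta\ll\beta\ll b$, and define

$$G_+=\{w>3\beta,\ \rho<\beta\},\qquad G_-=\{w<-3\beta,\ \rho<\beta\}.$$

By (7) and Lemma 3,

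$$P(G_+)\to\Phi(x),\qquad P(G_-)\to q:=1-\Phi(x).\tag{8}$$

### 4.5. Recovery probability $\Gamma_n$ and information $I_n$

Given the record, the posterior probability of the true value of $s_n$ is $Z^=/Z$.

On $G_+$ we have $Z^=\ge e^{2\beta}>Z^{\ne}$. The estimator that chooses a value of posterior probability above $1/2$, when there is one, is therefore correct on $G_+$.

On $G_-$ we have $Z^=/Z\le e^{-\beta}$. The probability that an estimator chooses a value of posterior probability at most $e^{-\beta}$ and is correct cannot exceed $e^{-\beta}$. Hence

$$P(G_+)\le\Gamma_n\le1-P(G_-)+e^{-\beta},$$

and $\Gamma_{n(x)}\to\Phi(x)$ by (8).

For any $k$, let $K_k$ be the Kullback–Leibler divergence of the law of $k$ successive ISIs from their law under $Q$. Then $K_{n(x)}=E\ln Z$. Lemma 3 gives $|\ln Z-w^+|\le\rho+\ln2$, so by (7)

$$K_{n(x)}/b\to\psi(x)\quad\text{for every }x.\tag{9}$$

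Convexity of the divergence, stationarity and (3) give

$$K_k\le k\,E\ln\ell(t_0\mid s_0)=k\,E\xi_1/M.\tag{10}$$

By the chain rule, $K_{k+1}-K_k=I_k+K_1$, and this is nondecreasing in $k$. So for $x'<x<x''$,

$$\frac{K_{n(x)}-K_{n(x')}}{n(x)-n(x')}\le I_{n(x)}+K_1\le\frac{K_{n(x'')}-K_{n(x)}}{n(x'')-n(x)}.$$

For the same reason $0\le K_1\le K_{n(0)}/n(0)=o(1/\Delta)$. Multiply the last display by $\Delta/D$, apply (9), and then let $x',x''\to x$. This yields

$$\Delta I_{n(x)}/D\to\psi'(x)=\Phi(x).$$

Finally, $I_\infty\ge I_{n(x)}$ for every $x$, while (10) gives $I_\infty\le E\xi_1/M\sim D/\Delta$. Thus $I_\infty\sim D/\Delta$ and $I_{n(x)}/I_\infty\to\Phi(x)$.

### 4.6. Distance $d_n$ to the renewal stream

The event $\{Z\ge e^{2\beta}\}$ contains $G_+$ and has $Q$-probability at most $e^{-2\beta}$. Hence $\liminf d_{n(x)}\ge\Phi(x)$.

For the opposite bound, number the arrivals of each trial sequence from 0. Let $H(r)$ be the event that the sequence started at $r$ has at least $m-1$ arrivals in the record, and that the scores of its arrivals $1,\dots,m-2$ sum to at most $\ln\Delta$. Put

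$$\tilde Z=\int\Lambda(r)\,\mathbf 1_{H(r)}\,\mathbf 1\{Z^=(r)\le e^{-2\beta}\}\,f(dr)\le Z.$$

Then $E_Q\tilde Z=P(H(s_0),\,Z^=\le e^{-2\beta})$. The event on the right is contained in $\{\Sigma\le\ln\Delta\}$ and contains $G_-\cap\{\nu\ge m-1,\ |W-\Sigma|\le\beta\}$. By (6)–(8), $E_Q\tilde Z\to q$.

In the second moment, pairs with $s_n(r)=s_n(r')$ contribute at most $e^{-2\beta}$, because of the second indicator. Lemma 2 applies to the other pairs, so

$$E_Q\tilde Z^2\le e^{-2\beta}+\iint P_{r,r'}\big(H(r)\cap H(r')\big)\,f(dr)f(dr').\tag{11}$$

By (4) and symmetry, we may discard pairs of total mass $O(\Delta^{-1/2})$ and assume $r\ge2\sqrt\Delta$ and $r'-r\ge2\sqrt\Delta$. Then also $r+\Delta-r'\ge2\sqrt\Delta$.

Under $P_{r,r'}$ the stream proceeds in stages. In each stage the neuron fires as a copy of $\Pi$ until the earlier scheduled arrival, a known time $z$ ahead. It then fires after an independent waiting time with density $p$.

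As long as these waiting times sum to less than $\sqrt\Delta$, arrival $j$ of the first line and the firing after it lie in $r+j\Delta+[0;\sqrt\Delta]$. The same holds for the second line with $r'$. The arrivals of the two lines therefore alternate and fall in different ISIs, and $z\ge\sqrt\Delta$ in each stage. Given the past, the score of the stage has the law of $\xi(A(z),X)$. By Lemma 1(ii), this is within $Ce^{-c\sqrt\Delta}$ of the law of $\xi(A,X)$.

The first $2m$ waiting times sum to less than $\sqrt\Delta$ with probability at least $1-2m/\sqrt\Delta$. So the first $m$ scores of both lines can be coupled with $2m$ independent copies of $\xi(A,X)$, with failure probability $o(1)$ uniformly in these pairs $r,r'$. By the central limit theorem, the integrand in (11) is at most $q^2+o(1)$.

Thus $\tilde Z\to q$ in mean square under $Q$, and

$$d_{n(x)}=E_Q(1-Z)^+\le E_Q(1-\tilde Z)^+\to1-q=\Phi(x).$$

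This completes the proof of Theorem 1. ∎

### 4.7. Memory length $\mathcal L$

**Lemma 4.** *Almost surely, $\mathcal L$ is finite and is the least $n$ for which the conditional law of $s_0$ given $t_{-1},\dots,t_{-n}$ is a point mass. It has the same distribution as*

$$\mathcal L'=\min\{n:\ s_n(r)\text{ does not depend on }r\}.$$

The proof is in Appendix B.

At the start of a cycle the true time to live is $\Delta$. Call any other value taken by a trial sequence at that moment *wrong*. A trial sequence can join the true one only at the end of an ISI with a true arrival. Hence

$$\mathcal L'=\kappa+1+U_1+\dots+U_\Theta,\tag{12}$$

where $\Theta$ is the number of cycles needed to eliminate all wrong values.

Let $z$ be a wrong value at the start of cycle $j$, and let $R_j$ be the function $R$ built from $\Pi_j$. If $z+R_j(z)\ge\Delta$, the trial line is refilled by the last spike of the cycle, so the value is eliminated. Otherwise the line is refilled at $z+R_j(z)$, and its next arrival is due $\Delta$ later. Compare this moment with the end $\Delta+X_j$ of the cycle, and put

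$$\Psi_j(z)=z+R_j(z)-X_j.$$

We find that $z$ survives the cycle if and only if

$$z+R_j(z)<\Delta\quad\text{and}\quad\Psi_j(z)>0,\tag{13}$$

and that it then becomes $\Psi_j(z)$.

Call the Markov chain $z_j=\Psi_j(z_{j-1})$ on $]0;\infty[$, killed when it leaves this half-line, a *free chain*. Each wrong value follows a free chain until it is eliminated. The maps $\Psi_j$ are nondecreasing, so free chains keep their order.

Put $h=\ln^2\Delta$, and write "w.h.p." for "with probability tending to 1". The next lemma, proved in Appendix C, controls a free chain near zero.

**Lemma 5.** *(i) If $v\le0$, a free chain started in $]0;h]$ is killed within $\Delta^{2/5}$ steps w.h.p., uniformly in the starting point.*

*(ii) If $v$ is positive and bounded away from 0, a free chain with any starting point is alive and in $]0;2h]$ after $k$ steps with probability at most $e^{Ch-ck}$.*

We need three more observations.

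First, w.h.p. the wrong values at the start of cycle 1 meet every subinterval of $]0;\Delta[$ of length $h$. Indeed, put $T=T_{\kappa+1}$. The trial values $r>T$ produce all of $]0;\Delta-T]$. The trial value $r=T_k$, for $1\le k\le\kappa$, produces $\Delta-T+T_k$ whenever this is positive. The gaps are thus at most $\max_{k\le\kappa}t_k$, which is less than $h$ w.h.p. by (5) and Lemma 1(iii).

Second, take one free chain whose starting point is chosen from the past, and follow it for at most $\Delta^3$ steps. By Lemma 1(ii), w.h.p. it can be coupled, until it first falls below $h$, with a random walk whose steps are distributed as $A-X$. By Lemma 1(i), w.h.p. all the $R_j$ that it uses are less than $h$. Both failure probabilities are at most $C\Delta^3e^{-ch}$.

Third, let $|v|\ge c$. The steps of this walk have exponential tails, so its largest displacement against the drift has an exponential tail too. In particular, that displacement is less than $h$ w.h.p. By time reversal, the furthest point reached along the drift in $k$ steps exceeds the position at step $k$ by an amount bounded in probability. The central limit theorem therefore shows that the time $\theta$ needed to travel a distance $\Delta+O(h)$ along the drift satisfies

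$$\frac{\theta-\Delta/|v|}{\omega\sqrt{\Delta/|v|^3}}\Rightarrow\mathcal N.\tag{14}$$

*Case $v<0$.* The free chain started at $\Delta$ lies above all wrong values, so none survives its killing. It falls below $h$ at a time satisfying (14). By Lemma 5(i), w.h.p. it is killed within a further $\Delta^{2/5}=o(\sqrt\Delta)$ steps.

For the lower bound, take a wrong value in $[\Delta-4h;\Delta-3h]$. W.h.p. it stays below $\Delta-2h$, so by (13) it survives until it falls below $h$. This time also satisfies (14). Hence (14) holds for $\Theta$.

*Case $v>0$.* A wrong value in $[2h;3h]$ w.h.p. stays above $h$ and survives until it exceeds $\Delta-h$. This gives the lower bound.

For the upper bound, note that at most $U_1$ distinct wrong values remain after cycle 1. They are independent of the later cycles, and $EU_1=M$. By Lemma 5(ii) and a union bound, w.h.p. all wrong values that survive $\lceil\Delta^{2/5}\rceil$ more cycles exceed $2h$. Start a free chain at $2h$ at that moment. It lies below them all, so none remains when it reaches $\Delta$. Again (14) holds for $\Theta$.

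*Case $v=0$.* By the invariance principle, the walk started at $\Delta$ falls below $h$ within $B\Delta^2$ steps with probability close to 1 if $B$ is large. Lemma 5(i) then bounds $\Theta$ from above as in the first case. By Kolmogorov's inequality, a wrong value within $h$ of $\Delta/2$ stays in $[\Delta/4;3\Delta/4]$, and survives, for $\Delta^2/B$ steps with probability at least $1-C/B-o(1)$. So $\Theta/\Delta^2$ and its reciprocal are bounded in probability.

It remains to pass from cycles to ISIs. Lemma 1(iii) gives $EU_j=\Delta+O(1)$ and $\operatorname{Var}U_j\le C\Delta$. Apply Kolmogorov's inequality to the first $B\Delta$, respectively $B\Delta^2$, partial sums in (12). It shows that $\mathcal L'-\Delta\Theta$ is $O(\Delta)$ in probability in the first two cases, and $O(\Delta^2)$ in the third. With Lemma 4, this proves Theorem 2. ∎

## 5. Particular cases

### 5.1. Standard threshold models

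Consider a binding neuron, a leaky integrate-and-fire neuron or a perfect integrator, driven by identical excitatory impulses of Poisson intensity $\lambda$. Let the threshold $N_0\ge2$ be the least number of impulses that can trigger it from rest. There is $\tau>0$ such that any $N_0$ impulses within time $\tau$ cause a firing. For the binding neuron, $\tau$ is the storage time.

Firing happens only at input moments, and never at the first one. Hence

$$p(t)\le\lambda S(t),\qquad p(t)\le\lambda^2t,\qquad S(t)\ge e^{-\lambda t}.$$

Suppose exactly $N_0-1$ impulses come before $t$, all within the last $t\wedge\tau$ units of time. An impulse at $t$ then triggers the neuron, so

$$p(t)\ge\lambda e^{-\lambda t}\,\frac{(\lambda(t\wedge\tau))^{N_0-1}}{(N_0-1)!}.$$

Each window of length $\tau\wedge\lambda^{-1}$ contains at least $N_0$ impulses with probability bounded below, whatever the past. This gives (C2) and shows that the mean ISI is comparable with $1/\lambda$. Thus (C1) and (C2) hold, with $C_0$ depending only on $N_0$ and a lower bound for $\lambda\tau$.

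Stored excitation can only hasten the next firing, so $S(a+t)\le S(a)S(t)$. Integrating over $a$ and $t$ gives $\sigma\le1$. Equality would force $S$ to be exponential, which (C1) excludes. For fixed neuronal parameters and input, Theorems 1 and 2(a) therefore apply to all these models.

Conditions (C1), (C2) also allow $\sigma\ge1$. Mixtures of two gamma densities of shape 2 satisfy them and realize every $\sigma^2\ge1/2$.

### 5.2. Binding neuron with $\Delta<\tau$

We return to physical units. Keep the assumption $\Delta<\tau$ of [1], fix $N_0\ge2$, and let $\lambda\Delta\to\infty$.

On $]0;\tau]$ the density $p$ is the gamma density of shape $N_0$ and rate $\lambda$. By the uniform tail and moment bounds, the constants of Section 3 differ from their gamma values by $O(e^{-c\lambda\Delta})$. So in both theorems we may take $\sigma^2=1/N_0$ and replace $\Delta$ by $\lambda\Delta/N_0$. Theorem 2 gives

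$$\frac{\mathcal L}{(\lambda\Delta)^2}\to\frac{2}{N_0(N_0-1)}\quad\text{in probability.}$$

Now let $N_0=2$, which is exactly the system of [1]. Then $\lambda X$ is gamma of shape 2, and $\lambda A$ is an equal mixture of gammas of shapes 1 and 2. In normalized units $|v|=1/4$ and $\omega^2=15/16$, so

$$\frac{\mathcal L-(\lambda\Delta)^2}{\sqrt{15/2}\,(\lambda\Delta)^{3/2}}\Rightarrow\mathcal N.$$

The score is $\xi(A,X)=\ln[(1+\lambda A)X/(A+X)]$. With Euler's constant $\gamma$,

$$E\ln\lambda X=1-\gamma,\qquad E\ln\lambda(A+X)=\frac53-\gamma,\qquad E\ln(1+\lambda A)=\frac{1+c_G}{2},$$

where $c_G=\int_0^\infty e^{-a}(1+a)^{-1}da=0.5963\ldots$ is the Euler–Gompertz constant. Therefore

$$D=\frac{c_G}{2}-\frac16=0.1315\ldots$$

The threshold of Theorem 1 is asymptotic to

$$\frac{\lambda\Delta\ln(\lambda\Delta)}{c_G-1/3}\approx3.80\,\lambda\Delta\ln(\lambda\Delta)$$

intervals, whereas one delay holds only about $\lambda\Delta/2$ of them.

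## 6. Conclusions and discussion

Under (C1), (C2) and for long delay, the infinite Markov order found in [1, 2] resolves into two lengths. The state of the line can be guessed reliably just beyond $n_*=\Delta\ln\Delta/D$ intervals. It is known for certain only after order $\Delta^2$ intervals, or order $\Delta^3$ if $\sigma=1$. Both lengths come from the one-impulse rule: the content of a line that accepted every spike could be read from the last $\Delta$ units of the record.

Theorem 1 also locates the failure of the Markov property. The difference $I_{n+1}-I_n$ is the mean divergence between $P(t_{n+1}\mid t_n,\dots,t_0)$ and $P(t_{n+1}\mid t_n,\dots,t_1)$, the two densities compared in [1]. Divided by $I_\infty$, these differences form a probability distribution on the lags $n$. It is asymptotically normal, with centre $n_*$ and width $\Delta\sqrt{V\ln\Delta/D^3}$. Lags within any fixed number of delays carry a vanishing share of the dependence.

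This bears on tests that compare a spike train with its shuffled copy. The law $Q$ is invariant under shuffling, so the laws of a record and of its random shuffle are within $2d_n$ of each other. For fixed $\varepsilon>0$, no test can asymptotically tell them apart from a single record of at most $(1-\varepsilon)n_*$ intervals, although such a record may span an unbounded number of delays.

The results are asymptotic, and we make no claim about their accuracy at moderate $\Delta$. The error bound in Lemma 3 is smaller than the transition window only by a factor of order $\ln\ln\Delta/\sqrt{\ln\Delta}$. For $\sigma=1$ we have found the order of $\mathcal L$ but not its limit law.

## Appendix A. Proof of Lemma 1

(i) The law of $A(z)$ has an atom $S(z)$ at $z$ and density $u(z-a)S(a)$ on $]0;z[$. By the renewal equation and (C1),

$$u(z)=E\,\frac{p(A(z))}{S(A(z))}\le C_0.$$

Together with $S(a)\le C_0e^{-a/C_0}$, this bounds the tail of $A(z)$. Given $A(z)=a$, the tail of $R(z)$ is $S(a+y)/S(a)$, which (C2) bounds.

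(ii) The time since the last firing is a Markov process with stationary density $S$. Put $y_0=C_0\ln(2C_0)$. From any state, (C2) gives a firing at some time $y\le y_0$ with probability at least $1/2$. Given that firing, the state at time $y_0+2$ has density at least

$$p(y_0+2-y-a)\,S(a)\ge c,\qquad 0<a<1.$$

This is Doeblin's condition, which gives the claim for $A(z)$. The conditional law of $R(z)$ given $A(z)$ does not depend on $z$ and maps the density $S$ to itself. This gives the claim for $R(z)$.

(iii) Wald's identity gives $EN(z)=z+ER(z)$. Also, $N(z)\le k$ exactly when the first $k$ intervals of $\Pi$ sum to at least $z$. Bernstein's inequality for variables with exponential tails gives the deviation bound.

(iv) By (C1), $|\xi(a,y)|\le C(1+a+y+|\ln y|)$. With (i) and the boundedness of $p$, this bounds all moments. The estimates for the mean and variance follow from (ii) and the Cauchy–Schwarz inequality. The upper bounds on $D,V,\sigma$ are now clear, and $p\le C_0$ gives $\sigma\ge c$.

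The number $D$ is the divergence between the probability densities $S(a)p(y)$ and $p(a+y)$ on the positive quadrant. Their $y$-marginals are $p(y)\le C_0y$ and $S(y)\ge1-C_0y$. These differ by at least $c$ in total variation, so Pinsker's inequality gives $D\ge c$.

Finally, by (C1), $\xi(a,y)\le0$ when $1\le a\le2$ and $y$ is below a small constant. This event has probability at least $c$, so $V\ge cD^2$. ∎

## Appendix B. Proof of Lemma 4

Whatever the past, an ISI is at least $\Delta$ with probability at least $S(\Delta)^2>0$. Such an ISI sends every trial value to $\Delta$. So almost surely the whole past determines $s_0$, and the conditional density of $t_0$ given that past is $F(\cdot\mid s_0)$.

Fix $n$ and shift the indices so that the observed ISIs are $t_0,\dots,t_{n-1}$. Let $\pi$ be the conditional law of $s_n$ given them. The conditional density of $t_n$ is then $\int F(\cdot\mid s)\,\pi(ds)$. If $r\mapsto s_n(r)$ is constant, then $\pi$ is a point mass and this density equals $F(\cdot\mid s_n)$.

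Suppose the map is not constant. It is constant on each $J_k$ with $k<n$, and strictly increasing on $]T_n;\Delta]$. Almost surely $\Lambda(r)>0$ for $f$-almost every $r$. By (4), each nonempty one of these intervals therefore has positive posterior mass, and so does each subinterval of positive length. Hence $\pi$ is not a point mass.

As $t\downarrow s_n$, (C1) gives $F(t\mid s_n)\to0$, while $\liminf F(t\mid s)>0$ for every $s\ne s_n$. By Fatou's lemma, $\int F(t\mid s)\,\pi(ds)$ has a positive lower limit. It thus differs from $F(t\mid s_n)$ on an interval.

So, almost surely, equality of the two predictions, degeneracy of $\pi$ and constancy of the map are equivalent. Constancy persists when ISIs are added at either end of the record. By stationarity, $P(\mathcal L\le n)=P(\mathcal L'\le n)$. ∎

## Appendix C. Proof of Lemma 5

The step $\zeta=R(z)-X$ from a point $z$ has uniformly exponential tails. By Lemma 1,

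$$E\zeta=v+O(e^{-cz}),\qquad E\zeta^2\ge\sigma^2\ge c.$$

For any fixed $z_*$, a step from $z\le z_*$ kills the chain with probability at least $P(R(z)\le C)\,S(z_*+C)$, which is bounded below.

(i) For all real $y$ we have $\sqrt{(1+y)^+}\le1+y/2-y^2/8+C|y|^3$. Since $v\le0$, there is $z_*$ such that

$$E\sqrt{(z+\zeta)^+}-\sqrt z\le-cz^{-3/2}\quad\text{for }z\ge z_*.$$

For $z\le z_*$ the left side is bounded above. Put $g(z)=\sqrt z+B$ for $z>0$, and $g=0$ for the killed chain. If the constant $B$ is large, the chance of killing outweighs that bound, and

$$Eg(z+\zeta)-g(z)\le-c(1+z)^{-3/2}\quad\text{for all }z>0.$$

Stop the chain when it leaves $]0;\Delta^{1/4}[$. By optional stopping, the mean exit time is at most $Cg(h)\Delta^{3/8}=o(\Delta^{2/5})$. The probability of leaving upwards is at most $g(h)\Delta^{-1/8}=o(1)$. Markov's inequality finishes the proof of (i).

(ii) Choose $z_*$ so that $E\zeta\ge v/2$ for $z\ge z_*$. For small $\eta>0$,

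$$E\big[e^{-\eta\zeta};\ z+\zeta>0\big]\le\begin{cases}1-\eta v/2+C\eta^2,&z\ge z_*,\\ 1-c+C\eta,&z<z_*.\end{cases}$$

Fix $\eta$ so small that both bounds are below 1. Iteration gives

$$E\big[e^{-\eta z_k};\ \text{alive at step }k\big]\le e^{-ck}.$$

The probability in question is therefore at most $e^{2\eta h-ck}$. ∎
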